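# Collusion by Coincidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two copies of a deterministic bandit algorithm are known to collude in the repeated Prisoner's Dilemma, because they always experiment together. We ask which *unequal* pairs collude. For two UCB1 agents with exploration constants $c_1\ne c_2$ and noise-free payoffs, we prove that there are only two long-run outcomes. Either the agents cooperate simultaneously only finitely often, or the share of cooperative periods oscillates between 0 and 1 forever. The pairs $(c_1,c_2)$ with the second outcome have Lebesgue measure zero. Yet they contain a dense $G_\delta$ set, and their Hausdorff dimension in every open set of parameters is exactly $5/3$. The results hold for every symmetric Prisoner's Dilemma except those in which mutual cooperation pays exactly as much as taking turns to defect.

## 1 Introduction

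Pricing algorithms can sustain high prices without knowing that they have a competitor. Douglas, Provost and Sundararajan (2024) call this *naive collusion*, and prove that it always arises when two firms run the same deterministic bandit algorithm. The two copies act in lock-step, so neither discovers the gain from undercutting. When they simulate upper confidence bound (UCB) agents with different parameters, the outcome varies so erratically that they suggest the dynamics may be chaotic.

This raises a question about the parameter space itself: what does the set of colluding pairs of algorithms look like? It could be the diagonal alone, a neighborhood of the diagonal, or something irregular.

We answer the question for UCB1, the standard version of UCB that needs no fixed horizon. Lasting collusion is confined to the diagonal. Off the diagonal, a collusive spell begins when the agents happen to test the high price in the same period. Such a spell can be exponentially long, but a price war eventually follows. For almost every pair of parameters the coincidences run out. For a topologically generic pair they never do, and these pairs form a fractal whose dimension, $5/3$, does not depend on the payoffs. Both outcomes therefore occur arbitrarily close to every pair of parameters.

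Section 2 reviews related work and Section 3 sets up the model. Section 4 classifies long-run play, and Section 5 measures the set on which collusion recurs. Section 6 discusses implications and limits. Proofs are in the Appendix.

## 2 Related Work

Calvano et al. (2020) showed in simulations that Q-learners with memory learn supracompetitive prices. Banchio and Mantegazza (2022), Dolgopolov (2024) and Xu and Zhao (2024) analyze memoryless Q-learners, whose exploration is random. Chaos in learning has been reported by Sato, Akiyama and Farmer (2002), and by Banchio and Mantegazza for their continuous-time approximation.

The closest papers concern bandits. Hansen, Misra and Pai (2021) show that symmetric UCB sellers correlate their experiments and settle on high prices. Douglas et al. (2024) extend this to all symmetric deterministic bandits, and we use their game, their state variables and their definition of collusion. They treat unequal parameters by simulation only. Bichler, Durmann and Oberlechner (2024) prove convergence toward competitive prices for mean-based algorithms. They study UCB experimentally, and find sustained high prices only under symmetric use. We know of no earlier theorem on the long-run play of unequally tuned UCB agents in this game.

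Our dimension calculation is modeled on the theorem of Jarník (1929) and Besicovitch (1934) on numbers that are well approximated by rationals. Its lower bound borrows Jarník's (1926) triangle-area argument for lattice points on curves, and an averaging argument in the style of Kaufman (1968).

## 3 Setting

### 3.1 The Prisoner's Dilemma

In each period, two agents choose a high price $H$ or a low price $L$. Payoffs are deterministic:

| | $H$ | $L$ |
|---|---|---|
| $H$ | $(\beta,\beta)$ | $(0,1)$ |
| $L$ | $(1,0)$ | $(\gamma,\gamma)$ |

We assume $1>\beta>\gamma>0$ and $\beta\neq\frac12$ throughout. This includes the customary case $\beta>\frac12$. Write
$$\alpha=1-\beta,\qquad \mu=1-\gamma,\qquad g=\beta-\gamma .$$

### 3.2 Bandit Learning

The *state* at time $t$, meaning after $t$ periods, is $(A,B_1,B_2,E)$. Here $A$ counts the $(H,H)$ periods and $E$ the $(L,L)$ periods. The count $B_i$ records periods in which $i$ played $H$ and was undercut by its opponent $j$.

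Agent $i$ has played $H$ in $h_i=A+B_i$ periods and $L$ in $n_i=E+B_j$ periods. Its value estimates are $V_{iH}=\beta A/h_i$ and $V_{iL}=\gamma+\mu B_j/n_i$. With $s=\sqrt{\log t}$, its UCB1 indices (Auer, Cesa-Bianchi and Fischer, 2002) are
$$U_{iH}=V_{iH}+\frac{c_is}{\sqrt{h_i}},\qquad U_{iL}=V_{iL}+\frac{c_is}{\sqrt{n_i}},$$
where $c_i>0$ is its exploration constant. An untried action has infinite index.

Put $D_i=U_{iH}-U_{iL}$. In period $t+1$ the agent plays $H$ if $D_i>0$ and $L$ if $D_i<0$. Each agent breaks ties by any fixed rule that depends only on its own history.

At a given state, $D_i$ is affine in $c_i$. Hence, off countably many horizontal and vertical *tie lines* in the $(c_1,c_2)$-plane, every finite stretch of play is locally constant in the parameters.

### 3.3 Collusion and Spells

A state is *collusive* if $V_{iH}>V_{iL}$ for both agents, and *competitive* if both inequalities are reversed. The agents *learn to collude* if the state is eventually always collusive. They do so when $c_1=c_2$ and their tie rules agree (Douglas et al., 2024, Proposition 6).

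A *spell* is a maximal block of consecutive $(H,H)$ periods. If it occupies periods $t+1,\dots,t'$, it starts at time $t$ and ends at time $t'$. The play from the end of a spell until the next one, if any, is an *interlude*.

In the lemmas and proofs, $(c_1,c_2)$ lies in a compact rectangle $K\subset\{c_1>c_2>0\}$. Unless stated otherwise, the symbols $O$, $o$, $\lesssim$ and $\asymp$ are uniform on $K$, and *late* means beyond a time depending only on $K$ and the payoffs. The symbol $\tilde O$ hides powers of a logarithm.

## 4 The Life Cycle of Collusion

When a spell ends at time $t$, call an agent who plays $L$ in period $t+1$ the *leader*, choosing either if both do. The other agent is the *follower*.

**Lemma 1.** *Every spell is finite. If a spell ends at a late time $t$ with leader $i$, then at that time*
$$A\asymp t,\qquad B_i=o(t),\qquad U_{iH}=\beta+o(1),\qquad D_i=O(1/t).$$
*The leader plays $L$ up to a time $r\asymp t$, called the* return, *and plays $H$ in period $r+1$. Period $r$ is $(L,L)$. The interlude is of one of three kinds.*

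- *Brief: it consists of at most $2/\alpha$ undercuts of the follower and then one $(L,L)$ period.*
- *Truce: $E\asymp r$ at the return, and a new spell starts at $r$.*
- *War: $E\asymp r$ at the return, and the follower plays $L$ in period $r+1$.*

*For every $\varepsilon>0$, the spell following a sufficiently late war, if there is one, starts at a time $t'$ with $h_1+h_2\le\varepsilon t'$.*

Fix a small $\varepsilon$, depending on $K$. Call a spell *fresh* if $h_1+h_2\le\varepsilon t$ at its starting time $t$. Fresh spells last very long, because the bonus on the heavily sampled action $L$ grows slowly.

**Lemma 2.** *Suppose a fresh spell starts at a late time $t$ and ends at $t'$. Then period $t$ is $(L,L)$ and $\log t'\asymp t$. At time $t'$ we have $t'-A\lesssim\log t'$. The leader is agent 1, and the interlude that follows is not brief.*

The agents could avoid wars forever through an endless sequence of brief interludes or truces. Either would require exact timing in every interlude, and both fail for arithmetic reasons.

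**Lemma 3.** *Along a string of consecutive brief interludes beginning at a late time $t_0$, we have $E(t)\lesssim E(t_0)+\log t$. No such string is infinite.*

**Lemma 4.** *There is no infinite string of consecutive truces with the same leader.*

**Proposition 1 (Unequal agents never learn to collude).** *For every $c_1\ne c_2$, exactly one of the following holds.*

1. *Competition: $(H,H)$ occurs finitely often. Each agent plays $H$ in $\Theta(\log t)$ of the first $t$ periods, and $V_{iH}\to0$, $V_{iL}\to\gamma$.*
2. *Recurrent collusion: $\liminf A/t=0$ and $\limsup A/t=1$. The state is collusive infinitely often and competitive infinitely often.*

## 5 The Set of Recurrently Colluding Pairs

Let $\mathcal R$ be the set of pairs $c_1\neq c_2$ with recurrent collusion.

**Proposition 2 (Almost every pair competes).** *The Hausdorff dimension of $\mathcal R$ is at most $5/3$. In particular, $\mathcal R$ has Lebesgue measure zero.*

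The exponent has a simple explanation. After a spell of length $A$ and the war that follows it, the agents are not both ready to test $H$ until time about $A^{3/2}$. Each then makes about $\sqrt A$ tests as time doubles, so there are about $A$ pairs of tests that could coincide. For fixed $c_1$, a given pair coincides on an interval of values of $c_2$ of length about $A^{-3/2}$. Having $A$ intervals of that length corresponds to dimension $2/3$, and the free choice of $c_1$ adds one.

To show that this count is sharp, we must show that the possible coincidences take place. Call $(A,B_1,B_2,E)$ a *meeting point* if $D_1,D_2>0$ there and $D_1,D_2<0$ at $(A,B_1,B_2,E-1)$. This definition does not refer to the path of play.

**Lemma 5.** *Let $(A,B_1,B_2,E)$ be a meeting point at a late time $t\ge h^{3/2}\log^2t$, where $h=\max(h_1,h_2)$. If play contains exactly $A$ periods of $(H,H)$ by time $\lfloor t/2\rfloor$, it contains another by period $t+1$. For fixed $c_1$, the values of $c_2$ for which this state is a meeting point form an open interval of length $\asymp 1/(t\log t)$.*

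We call this interval a *meeting interval*.

**Proposition 3 (Recurrent collusion is generic and fractal).** *For every nonempty open $\mathcal O\subset(0,\infty)^2$,*
$$\dim_{\mathrm H}(\mathcal R\cap\mathcal O)=\tfrac53 .$$
*Moreover, $\mathcal R$ contains a dense $G_\delta$ subset of $(0,\infty)^2$.*

## 6 Discussion

### 6.1 Policy implications

**Similar algorithms differ from identical ones in the long run.** Any difference in exploration constants rules out lasting collusion. Drawing the two constants once, independently and from distributions with densities, gives eventual competition with probability one. No further randomization is needed.

**Eventual competition may come too late to matter.** By Lemma 2, one coincidence after $t$ periods of nearly uninterrupted competition produces $e^{\Theta(t)}$ periods of high prices.

**Approximate knowledge of the parameters does not determine the outcome.** Both outcomes in Proposition 1 are dense. An auditor who knows the constants only to within some error cannot exclude either.

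### 6.2 Future work

Our results use the growing factor $\sqrt{\log t}$. The simulations of Douglas et al. use a fixed confidence level, under which an action can be abandoned forever, and we make no claim about that version. The case $\beta=\frac12$ remains open, as do offset starts and games with more firms or prices.

## References

Auer, P., Cesa-Bianchi, N., & Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 235–256.

Banchio, M., & Mantegazza, G. (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Besicovitch, A. S. (1934). Sets of fractional dimensions (IV). *Journal of the London Mathematical Society*, 9, 126–131.

Bichler, M., Durmann, J., & Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.

Calvano, E., Calzolari, G., Denicolò, V., & Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110, 3267–3297.

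Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior*, 144, 84–103.

Douglas, C., Provost, F., & Sundararajan, A. (2024). The illusion of collusion. arXiv:2411.16574, version of February 2026.

Falconer, K. (2014). *Fractal Geometry* (3rd ed.). Wiley.

Hansen, K. T., Misra, K., & Pai, M. M. (2021). Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science*, 40, 1–12.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24, 500–518.

Jarník, V. (1929). Diophantische Approximationen und Hausdorffsches Mass. *Matematicheskii Sbornik*, 36, 371–382.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15, 153–155.

Sato, Y., Akiyama, E., & Farmer, J. D. (2002). Chaos in learning a simple two-person game. *PNAS*, 99, 4748–4751.

Xu, Z., & Zhao, W. (2024). Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147.

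## Appendix: Supplemental Proofs

### A.1 One-step estimates

Let $s'=\sqrt{\log(t+1)}$, so that $s'-s\sim1/(2ts)$. If an action with count $N$ and index $U$ is played and pays $\pi$, its index changes by
$$\frac{\pi-U+c_is(\sqrt{N+1}-\sqrt N)}{N+1}+\frac{c_i(s'-s)}{\sqrt{N+1}}.\tag{1}$$
If it is not played, its index rises by $c_i(s'-s)/\sqrt N=o(1/t)$. The following facts hold at late times.

**(F1)** All counts $h_i,n_i$ are $\gtrsim\log t$, so all indices are bounded. Indeed, the action played more often in $(t/2,t]$ had index at most 2 when last chosen, and hence so did the other action.

**(F2)** $h_i\lesssim A+\log t$. This holds because $U_{iH}\ge U_{iL}>\gamma$ when $H$ was last chosen.

**(F3)** If $U_{iL}\ge(\beta+\gamma)/2$, then $A\gtrsim t$. The hypothesis gives $n_i\lesssim B_j+\log t$, and (F2) then gives $t\lesssim A+\log t$.

**(F4)** Increasing $E$ by one raises $D_i$ by
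$$\asymp\frac{U_{iL}-\gamma}{n_i}+\frac1{ts\sqrt{h_i}}.$$
This follows from (1), since $c_is(\sqrt{n_i+1}-\sqrt{n_i})\le(U_{iL}-\gamma)/2$.

### A.2 Proof of Lemma 1

*The end of a spell.* Spells are finite by (F1). The leader has $D_i(t-1)\ge0\ge D_i(t)$, so in period $t$ its $H$-index rose by at most $o(1/t)$. By (1), $U_{iH}\ge\beta-o(1)$. Thus $U_{iL}\geq\beta-o(1)$, and (F3) gives $A\asymp t$. The bonus on $H$ is therefore $o(1)$, and the other claims about time $t$ follow.

*The return.* While the leader plays $L$, the counts $A$ and $B_i$ are fixed and $U_{iL}\ge U_{iH}\ge\beta-o(1)$. By (F3) this phase ends at some $r\asymp t$, and $U_{iH}=\beta+o(1)$ throughout.

Let $Z=-n_iD_i$, which is nonnegative whenever the leader chooses $L$. Each period raises $n_iU_{iL}$ by at least the payoff received, and raises $n_iU_{iH}$ by $\beta+o(1)$. So an undercut raises $Z$ by at least $\alpha/2$, and an $(L,L)$ period lowers it by at most 1. In particular, period $r$ is $(L,L)$.

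The follower has $D_j\ge-O(1/t)$ throughout the phase. This is because an $H$ play lowers $D_j$ by $O(1/t)$ from a nonnegative value, and an $(L,L)$ period raises it.

*Brief interludes.* Suppose $E(r)<\varepsilon_0r$, where $\varepsilon_0$ is a small constant. Since $V_{iL}(r)\le\beta+o(1)$ and $\beta<1$, we have $B_j\lesssim E$ at time $r$. Throughout the phase, therefore, $n_j\lesssim\varepsilon_0t$ and $U_{jH}\ge\beta-O(\varepsilon_0)$. By (F4), each $(L,L)$ period leaves $D_j\gtrsim1/n_j\gtrsim1/(\varepsilon_0t)$. For small $\varepsilon_0$, the follower then plays $H$ at least $5/\alpha$ times in a row.

If the leader stayed on $L$ after the first $(L,L)$ period, these undercuts would keep $Z$ positive from then on, and it could not return at $r$. So it returns immediately, after at most $2/\alpha$ undercuts, and a new spell starts. We also obtain
$$D_j(t)=O(1/t),\quad U_{jL}(t)\ge\tfrac{\beta+\gamma}2,\quad B_1+B_2\lesssim E<\varepsilon_0r,\quad D_j(r)\gtrsim1/E,\tag{2}$$
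with constants independent of $\varepsilon_0$. Here $B_i\lesssim E$ follows from $V_{jL}(t)\le U_{jH}(t)+O(1/t)\le\beta+o(1)$.

*Truces and wars.* If instead $E(r)\ge\varepsilon_0r$, then at time $r$
$$h_1,h_2,n_1,n_2\asymp r,\qquad D_1,D_2=O(1/r),\qquad U_{jL}=\gamma+O\!\left(\frac{B_i}r+\frac s{\sqrt r}\right).\tag{3}$$

Consider a war, and suppose the next spell starts at $t'$ with $h_1+h_2>\varepsilon t'$. Then $t'\lesssim r/\varepsilon$ by (F2), so
$$U_{jL}(t')\le U_{jH}(t')\le U_{jH}(r)+o(1)=\gamma+o(1).$$
Hence $B_i(t')=o(r)$. Throughout $[r,t']$ we therefore have $U_{iH}=\beta+o(1)$ and $U_{jL}=\gamma+o(1)$.

As long as $j$ plays $L$, each $H$ play by $i$ leaves $D_i\ge-O(1/r)$. By (F4) it is followed by $O(1)$ periods of $(L,L)$. The $H$ play lowers $D_j$ by $\gtrsim1/r$, while each $(L,L)$ period raises $D_j$ by only $o(1/r)$. Since $D_j(r)\le0$ and $i$ plays $H$ in period $r+1$, induction gives $D_j<0$ on $(r,t']$. This contradicts the start of a spell at $t'$. ∎

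### A.3 Proof of Lemma 2

At time $t$, both agents have $V_{iL}=\gamma+O(\varepsilon)$ and $n_i=(1+O(\varepsilon))t$. By (1), an agent who undercut in period $t$ would still prefer $L$. So period $t$ is $(L,L)$.

These values do not change during the spell. At $t'$ the leader's $L$-index is $\beta+o(1)$, so its bonus on $L$ is $g+O(\varepsilon)+o(1)$. This gives $\log t'\asymp t\ge t'-A$. Both $H$-indices are then $\beta+o(1)$.

Neither $L$-index exceeds $\beta+o(1)$, since both agents played $H$ in period $t'$. The bonuses on $L$ have ratio $(1+O(\varepsilon))c_1/c_2$. For small $\varepsilon$, it follows that $D_2(t')\gtrsim1$. So agent 1 leads, and by (2) the interlude is not brief. ∎

### A.4 Proof of Lemma 3

Consider a spell between two brief interludes, and let $j$ be the follower in the first. By (2) and Lemma 1, $D_j$ falls by $\gtrsim1/E$ during the spell, provided $\varepsilon_0$ is small. By (1), it falls by $O(st^{-3/2}+(s'-s)/\sqrt E)$ per period. Writing $\Delta$ for an increment over the spell, we get
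$$\sqrt{E+1}-\sqrt E\ \lesssim\ \sqrt E\sum_{\text{spell}}st^{-3/2}+\Delta s .$$
Sum this over the string. Since $\sum_{t\ge t_0}st^{-3/2}=o(1)$, we obtain $E(t)\lesssim E(t_0)+\log t$.

Now suppose the string is infinite. Then eventually $E\asymp n_1\asymp n_2\asymp\log t$. Define
$$f_i=\frac{gE-\alpha B_j}{c_i\sqrt{E+B_j}},\qquad F=f_1-f_2 .$$
At the end of each spell, $D_i=O(1/t)$ gives $f_i=s-s\sqrt{n_i/t}+\tilde O(1/t)$. Thus $f_i>0$ and
$$F=s(\sqrt{n_2}-\sqrt{n_1})/\sqrt t+\tilde O(1/t),\tag{4}$$
which is exponentially small in $E$.

Each interlude adds a step $(k,0,1)$ or $(0,k,1)$ to $(B_1,B_2,E)$, with $k$ bounded. We have $\partial F/\partial B_1\gtrsim E^{-1/2}$ and $-\partial F/\partial B_2\gtrsim E^{-1/2}$, while second derivatives are $O(E^{-3/2})$. If two successive steps differed, the two increments of $F$ would differ by $\gtrsim E^{-1/2}$, contradicting (4).

So the step is eventually constant, and the points $(B_1,B_2,E)$ lie on a line. Along this line $F/\sqrt E$ is analytic in $1/E$ near $0$ and decays faster than every power. Hence $F=0$ identically. Now (4) forces the integers $n_1,n_2=O(\log t)$ to be equal. Then $B_1=B_2$, and $f_1=f_2>0$ gives $c_1=c_2$, a contradiction. ∎

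### A.5 Proof of Lemma 4

The order of $c_1$ and $c_2$ is irrelevant in this subsection, so call the leader agent 1. With $P=\gamma B_2-gA$ and $Q=\alpha B_2-gE$, we have the identities
$$\begin{aligned}h_2D_2&=-P+c_2s\big(\sqrt{h_2}-h_2/\sqrt{n_2}\big)-\mu B_1h_2/n_2,\\ n_1D_1&=-Q+c_1s\big(n_1/\sqrt{h_1}-\sqrt{n_1}\big)-\beta B_1n_1/h_1 .\end{aligned}\tag{5}$$

*Tame truces.* Call a truce with return at time $t$ *tame* if $B_1\le t^{1/4}$. At such a return, (3) and (5) give $P,Q=O(s\sqrt t)$. Also, $D_2$ has just crossed zero in an $(L,L)$ period. Using $\gamma+g+\alpha=1$ and (F4), we get
$$(A,B_2,E)=(\gamma,g,\alpha)\,t+O(s\sqrt t),\qquad D_2=O(st^{-3/2}).\tag{6}$$

In the next spell, $D_1$ starts at $O(1/t)$ and falls by $\asymp st^{-3/2}$ per period. So that spell lasts $O(\sqrt t/s)$ periods, and ends with $U_{2L}=\gamma+o(1)$. By Lemma 1 and (2), the next interlude has the same leader and is not brief. Thus **a tame truce is followed by a war or by a tame truce with the same leader.**

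*Expansions.* Suppose all late interludes are truces led by agent 1. Then $B_1$ is constant, so the truces are eventually tame. Constants may now depend on the path of play. Put $z=s\sqrt t$, so that $z'=dz/dt=(s^2+1)/(2s\sqrt t)$. Let $e$ denote any term that is $\tilde O(t^{-1/2})$.

At a return, put $x=n_1D_1=O(1)$. The state is an affine function of $(t,P,Q)$. Taylor expansion of (5) around $(\gamma,g,\alpha)t$ therefore gives
$$P=az+a_1s^2+a_2+e,\qquad Q=bz+b_1s^2+b_2-x+e,\tag{7}$$
where $a_1,a_2,b_1,b_2$ are constants and
$$a=c_2\big(\sqrt\beta-\beta/\sqrt\alpha\big),\qquad b=c_1\big(\mu/\sqrt\gamma-\sqrt\mu\big).$$
Here $a\ne0$ because $\beta\ne\frac12$, and $b=0$ only if $\gamma=\frac12$.

At returns, each of the counts $N=A,B_2$ thus has the form $pt+p_1z+\tilde O(1)$, with $p=\gamma$ or $g$ respectively. Between consecutive returns $A$ grows by $O(\sqrt t/s)$, so $z$ grows by $O(1)$. For two returns whose $z$-values are within $O(1)$ of $z(T)$,
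$$\Delta N=p\,\Delta z/z'(T)+\tilde O(1).\tag{8}$$

During a spell, $n_1D_1$ falls in each period by
$$\frac{c_1\mu}{2\gamma^{3/2}}\cdot\frac{s^2-u}{s\sqrt t}+\tilde O(1/t),\qquad u=\gamma\big(1-\sqrt{\gamma/\mu}\big).$$
The spell ends when $x$ is used up, and its length is given by (8) with $N=A$. So, if $\Delta z$ is the gap to the next return,
$$x=\frac{c_1\mu}{\sqrt\gamma}\cdot\frac{s^2-u}{s^2+1}\,\Delta z+e.\tag{9}$$

*Claim.* Let $N$ be $A$ or $B_2$, and let $\omega,\lambda,M$ be constants with $\lambda\neq0$. Suppose that for every large $T$ there are two returns with $z$-values in $[z(T),z(T)+M]$ such that $\Delta z\ge1$ and
$$\omega\,\Delta N+\lambda\,\Delta z\in\mathbb Z+\tilde O(T^{-1/2}).$$
Then $\omega$ is rational.

To prove this, suppose $\omega$ is irrational. Continued fractions give arbitrarily large integers $q$, and integers $q'$, such that $\eta=q\omega-q'$ satisfies $|\eta|<1/q$ and $\eta\lambda<0$. Choose $T$ so that
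$$q\lambda+\eta p/z'(T)=1/(2M).$$
Then $z'(T)\asymp|\eta|/q$, so $qT^{-1/2}\lesssim|\eta|$ and $\log T\lesssim\log(1/|\eta|)$. Multiplying the hypothesis by $q$ and using (8) gives $\Delta z/(2M)\in\mathbb Z+o(1)$. This is impossible for $1\le\Delta z\le M$, which proves the claim.

*The payoffs must be rational.* By (7), nearby returns satisfy $(g/\gamma)\Delta A+(a/\gamma)\Delta z\in\mathbb Z+e$. The claim shows that $g/\gamma$ is rational, so $P$ takes values in a lattice.

By (7), the gap from a return to the next is then $\Delta z=mz_0+e$, where $z_0>0$ is fixed and $m\ge0$ is a bounded integer. Call $m$ the *type* of the return. By (9), for a constant $\kappa>0$,
$$x=\kappa m\,\frac{s^2-u}{s^2+1}+e .$$

Every sufficiently long $z$-window of fixed length contains two returns of the same type with $\Delta z\ge1$, by the pigeonhole principle. For such a pair $\Delta x=e$, and so
$$\Delta P=a\,\Delta z+e,\qquad\Delta Q=b\,\Delta z+e.\tag{10}$$
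If $b\ne0$, the claim applied to $(\alpha/g)\Delta B_2-(b/g)\Delta z$ shows that $\alpha/g$ is rational. If $b=0$, then $\gamma=\frac12$. In either case, $\gamma+g+\alpha=1$ implies that $\gamma$, $g$ and $\alpha$ are all rational.

*Rational payoffs are impossible too.* Now $P$ and $Q$ are rationals with bounded denominators. Passing to a limit in (10) shows that $b/a$ is rational. Hence $Q-(b/a)P$ lies in a fixed lattice $\Lambda\subset\mathbb R$.

Returns of type $m\ge1$ occur with bounded gaps in $z$. By (7), there are therefore constants $\ell,\ell_0$ with the following property. For every large real $v=\log t$, some $m\ge1$ from a fixed finite set satisfies
$$\ell v+\ell_0-\kappa m+\frac{\kappa m(1+u)}{v+1}\in\Lambda+O(\exp(-v/3)).$$
If $\ell\ne0$, this fails along a sequence of $v$ for which $\ell v$ has a suitable fixed residue modulo $\Lambda$. If $\ell=0$, the left side stays at distance $\gtrsim1/v$ from $\Lambda$ unless $u=-1$. But $u=-1$ implies $2\gamma^3+\gamma^2-\gamma-1=0$, and this equation has no rational root in $(0,1)$. ∎

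### A.6 Proof of Proposition 1

If there are finitely many spells, then $A$ is bounded, and (F1) and (F2) give case 1.

Otherwise we claim that there are infinitely many wars. Suppose not. By Lemma 3 there are infinitely many truces. By Lemma 4, arbitrarily late ones are followed by a brief interlude or by a change of leader.

Take such a truce, with return $r$ and follower $j$, and let the next spell end at $t$. At that time $U_{jL}\ge(\beta+\gamma)/2$, whereas $V_{jL}=\gamma+o(1)$ by (3). Hence
$$t-A\le r\lesssim n_j\lesssim\log t .$$
By Lemma 3 and (2), the next truce is tame. By A.5, all later interludes are then truces with one leader, contradicting Lemma 4.

So there are infinitely many wars. The spells that follow them start with $A/t\to0$ by Lemma 1, and end with $A/t\to1$ by Lemma 2. At their ends, $V_{iH}\to\beta$ and $V_{iL}\to\gamma$, so the state is collusive. One period before their starts, $D_i\le0$ and $h_i<n_i$, so the state is competitive. ∎

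### A.7 Proof of Proposition 2

It suffices to cover $\mathcal R\cap K$. Each of its points has infinitely many fresh spells, and each late fresh spell is followed by a truce or by a war and then another spell.

*Strips.* A late fresh spell ends in a state with $B_1+B_2+E\lesssim\log A$. At that state $D_1=O(1/A)$ and $|\partial D_1/\partial c_1|\gtrsim1$. The state therefore confines $c_1$ to an interval of length $\asymp1/A$, which we call its *strip*. There are $\tilde O(1)$ strips for each $A$.

*Truces.* Fix a strip, and suppose a truce follows. It is tame, so by (6) there are $\tilde O(\sqrt A)$ possible values of $B_2$ at the return. At the return, $D_1=O(1/A)$, and this remains true with $c_1$ replaced by the center of the strip. By (F4), each $B_2$ then allows $O(1)$ values of $E$.

Since $h_2\sim\beta r$, $n_2\sim\alpha r$ and $\alpha\ne\beta$, we have $|\partial D_2/\partial c_2|\asymp s/\sqrt A$. Together with (6), this gives:

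> **(T)** For each strip, a truce can follow only if $c_2$ lies in one of $\tilde O(\sqrt A)$ intervals of length $O(1/A)$.

For each $A$, these parameters are covered by $\tilde O(\sqrt A)$ squares of side $1/A$.

*Wars.* Suppose instead that a war follows, and that the next spell starts at $t\in[T,2T]$. That spell is fresh, so period $t$ is $(L,L)$. Thus $U_{1H}\le\gamma+O(\varepsilon)$, which gives $B_1\gtrsim A$.

The estimate $V_{2H}$ has not increased since the return. By (3), at time $t$,
$$\mu B_1/t\le U_{2L}-\gamma\le U_{2H}-\gamma\lesssim s/\sqrt A .$$
Hence $A=\tilde O(T^{2/3})$, where $\tilde O$ now hides powers of $\log T$. By (F2) and (F4),
$$U_{iL}-\gamma=\tilde O(A^{-1/2}),\qquad D_i=\tilde O\big(T^{-1}A^{-1/2}\big),\qquad \gamma h_i-\beta A=\tilde O(\sqrt A).$$

So there are $\tilde O(A)$ choices of $(B_1,B_2)$. With $c_1$ replaced by the center of the strip, $D_1=\tilde O(A^{-3/2})$. By (F4), this leaves $\tilde O(T/A)$ choices of $E$. Since $\partial D_i/\partial c_i\gtrsim A^{-1/2}$, each resulting state confines $(c_1,c_2)$ to a square of side $\tilde O(1/T)$. Summing over strips and over $A$, we obtain $\tilde O(T^{5/3})$ squares of side $1/T$.

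Every point of $\mathcal R\cap K$ lies in infinitely many squares from these two families. For $d>5/3$, both $\sum_A\tilde O(A^{1/2-d})$ and $\sum_{T=2^k}\tilde O(T^{5/3-d})$ converge. So $\mathcal R\cap K$ has zero $d$-dimensional Hausdorff measure. ∎

### A.8 Proof of Lemma 5

Mark the counts at the meeting point with a star, and put $\lambda=1/(ts\sqrt h)$. The hypothesis on $t$ gives $U_{iL}-\gamma=o(1/(s\sqrt h))$ there. Both $H$-indices are $\gamma+o(1)$, so $h_1^*\asymp h_2^*\asymp A+s^2$.

With $B=B^*$ and time in $[\lfloor t/2\rfloor,t]$, (F4) shows that each unit of time raises $D_i$ by $\asymp\lambda$. In particular, $0<D_i\lesssim\lambda$ at the meeting point. Since $\partial D_2/\partial c_2\asymp s/\sqrt h$, the meeting interval has the stated length.

Halving the time lowers $s$ by $\gtrsim1/s$. So with counts $(A,B_i^*)$, the index $U_{iH}$ is below $\gamma$ at all times up to $t/2$. The same holds with any smaller value of $A$: by (1), at fixed $s$ a payoff of $\beta$ cannot take an index from at least $\gamma$ to below $\gamma$. Hence $B_i\le B_i^*$ at time $\lfloor t/2\rfloor$.

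At that time, play is in the box of states with the given $A$ and with $B_1\le B_1^*$, $B_2\le B_2^*$, $E\le E^*$. It must leave the box by period $t+1$. We rule out every exit except $(H,H)$.

Suppose it leaves because $i$ is undercut, from a state at time $t-m$ with $B_i=B_i^*$ and $B_j=B_j^*-k$. Then $D_i\ge0\ge D_j$. Compare this state with the meeting point, changing first the time and then $B_j$. For constants $C,\kappa>0$,
$$0\le D_i\le C\lambda-\kappa\lambda m+Ck/t,\qquad 0\ge D_j\ge-C\lambda m+\kappa k/h .$$
So $k/h\lesssim\lambda+k/t$, which forces $k=0$. But when $B=B^*$, the quantities $D_1$ and $D_2$ have the same strict sign, a contradiction.

Suppose play leaves through $(L,L)$, from a state with $E=E^*$ and $B_i=B_i^*-k_i$. Take $i$ with $k_i\ge k_j$. The same comparison gives $D_i>-2C\lambda k_i+\kappa k_i/h\ge0$, so $i$ would not play $L$. ∎

### A.9 Proof of Proposition 3

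We use two standard results (Falconer, 2014, Chapters 4 and 7).

- A subset of $\mathbb R$ has dimension at least $d$ if it carries a probability measure $\nu$ with $\nu(J)\le C|J|^d$ for all intervals $J$.
- A planar set has dimension at least $1+d$ if its vertical sections have dimension at least $d$ over a set of positive Lebesgue measure.

By symmetry we may take $K\subset\mathcal O$, with nonempty interior. Fix $0<\theta<1/10$ and put $d=2/3-5\theta$. We construct such a measure on the section of $\mathcal R\cap K$ over almost every $c_1$. We exclude the tie lines for $c_1$ throughout.

**Step 1: Meeting points lie near a curve.** Fix a strip with $A$ large. Put $X=\sqrt{\beta A/\gamma}$ and $T=X^3\log^3X$. Treat $h_1$, $h_2$ and $v=\log t=\log T+O(1)$ as real variables. The equation $D_i=0$ reads
$$\gamma(h_i-X^2)=c_i\sqrt{v\,h_i}-\frac{c_i\sqrt v\,h_i}{\sqrt{t-h_i}}-\frac{\mu(h_j-A)h_i}{t-h_i}.$$
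By the implicit function theorem, the two equations have the solution
$$\frac{\gamma(h_i-X^2)}X=c_i\sqrt v-w+\tilde O(X^{-1/2}),\qquad w=\frac{\mu g}{\beta}\cdot\frac{X^3}t\asymp\log^{-3}X.\tag{11}$$
The error bound also holds for derivatives of order at most two in $(v,c_1,c_2)$.

For fixed $c_1$, the map from $(v,c_2)$ to $(h_1,h_2)/X$ is bi-Lipschitz up to logarithmic factors. A lattice point $y=(h_1,h_2)$ therefore determines $v=v_y(c_1)$ and $c_2=\phi_y(c_1)$. Rounding the time up gives a meeting point. Its meeting interval $J_y$ contains $\phi_y(c_1)$ and has length $\asymp X^{-3}\log^{-4}X$.

Let $Y$ be the set of lattice points for which, at the center of the strip, $v_y\in[\log T,\log T+1]$ and $\phi_y$ lies in the $c_2$-range of $K$. Then $|Y|=\tilde O(X^2)$. Each $c_2$-interval of length $\asymp X^{-\theta}$ in that range contains $X^{2-\theta}$ of the $J_y$, up to logarithmic factors.

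Differentiating (11) gives
$$\phi_y'(c_1)=\frac{c_2+2w\sqrt v}{c_1+2w\sqrt v}+\tilde O(X^{-1/2}).\tag{12}$$
As a function of $(v,c_1,c_2)$, the error has first derivatives of the same size. Since $c_1-c_2\gtrsim1$, the $v$-derivative of (12) is bounded away from zero by a negative power of $\log X$.

For fixed $(c_1,c_2)$, the curve (11) is a graph of $h_2$ over $h_1$, and its slope also has the form (12). Its second derivative therefore has constant sign and size $1/X$, up to logarithmic factors.

**Step 2: Few meeting intervals are crowded together.** Fix $c_1$. The points $y$ with $\phi_y(c_1)$ in a given interval of length $\rho$ lie within $\tilde O(X\rho)$ of one such graph. So their number is
$$\tilde O(X+X^2\rho).\tag{13}$$

For $X^{-2}\le\rho\le X^{-3/2}$ there is a better bound. In an $h_1$-window of length $X^{1/3}/\log^CX$, with $C$ large, any three of the points span a triangle of area less than $1/2$. So they are collinear. By the curvature bound, a line stays that close to the graph over at most two intervals of length $\tilde O(X\sqrt\rho)$. Hence
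$$\text{each $h_1$-window of length $X^{1/3}$ holds }\tilde O(X\sqrt\rho)\text{ of the points.}\tag{14}$$
There are $\tilde O(X^{2/3})$ windows. Together, (13) and (14) bound the number of points by $\tilde O(X^2\rho^{2/3})$ for all $X^{-2}\le\rho\le1$.

For $X^{-3}\le\rho\le X^{-2}$, we average over $c_1$ in the strip, whose length is $\asymp X^{-2}$. Fix $y$. If $|\phi_y-\phi_{y'}|\le\rho$ somewhere in the strip, then the difference is $O(X^{-2})$ throughout. By (14), each window holds $\tilde O(1)$ such points $y'$.

If $y'$ is $k\ge2$ windows away from $y$, then $|v_y-v_{y'}|$ is at least $kX^{-2/3}$, up to logarithmic factors. By (12), so is $|\phi_y'-\phi_{y'}'|$. Thus $|\phi_y-\phi_{y'}|\le\rho$ on only a fraction $\tilde O(\rho X^{8/3}/k)$ of the strip. Summing over $k$, the average number of $y'$ with $|\phi_y-\phi_{y'}|\le\rho$ is
$$\tilde O(1+\rho X^{8/3})=\tilde O(X^2\rho^{2/3}).$$

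Call $y$ *crowded* at $c_1$ if, for some dyadic $\rho\in[X^{-3},1]$, more than $X^{2+4\theta}\rho^{2/3}$ points $y'$ satisfy $|\phi_y-\phi_{y'}|\le\rho$. Apply Markov's inequality twice. Outside a fraction $X^{-\theta}$ of the strip, at most $X^{2-2\theta}$ points are crowded.

The exceptional parts of all strips have total length $\sum_A\tilde O(A^{-1-\theta/2})<\infty$. By the Borel–Cantelli lemma, almost every $c_1$ lies in only finitely many of them. Fix such a $c_1$. By Proposition 2, we may also assume that almost every $c_2$ leads to competition.

**Step 3: A first cell.** A *cell of age $t$* is a closed $c_2$-interval of length at least $t^{-12}$ on which the first $t+1$ periods of play are constant and a fresh spell starts at time $t$. There are $O(t^4)$ states up to time $t$, and each contributes at most one threshold for $c_2$. So the first $t+1$ periods are constant on each of $O(t^4)$ intervals.

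We show that cells of arbitrarily large age exist. To each $c_2$ that leads to competition, assign a time $t_1$, as large as we wish compared with the end of its last spell. There are only countably many finite histories. So two values $c_2^-<c_2^+$ share both $t_1$ and the play up to $t_1$, and all values between them share that play. Let $A$ be its number of $(H,H)$ periods.

Some $c_2\in(c_2^-,c_2^+)$ has a further spell. To see this, take large integers $h_1,h_2$ with $c_1\sqrt{h_2/h_1}$ near the midpoint. As $E$ grows, $D_1$ crosses zero when $\log t\sim\gamma^2h_1/c_1^2$. The corresponding meeting interval lies at $(1+o(1))c_1\sqrt{h_2/h_1}$, and Lemma 5 applies.

Let $t\geq t_1$ be the earliest start of a further spell over all $c_2\in(c_2^-,c_2^+)$. That spell is fresh by (F2), so period $t$ is $(L,L)$. The state at $t$ therefore has a meeting interval whose closure meets $(c_2^-,c_2^+)$. By Lemma 5, this interval contains neither $c_2^-$ nor $c_2^+$, so it lies between them. By Lemma 5 and the minimality of $t$, each of its points starts a fresh spell at time $t$. Its length is $\asymp1/(t\log t)$, so it contains a cell of age $t$.

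**Step 4: Refining a cell.** Let $I$ be a cell of large age $t$, carrying mass at most 1, spread uniformly. By Lemma 2, agent 1 alone ends the spell, so it ends in the same state for all $c_2\in I$. Apply Steps 1 and 2 to the strip of that state. We have $\log X\asymp t$, so $1/|I|=\tilde O(1)$.

Discard the crowded points $y$. Also discard those for which $J_y$ meets one of the intervals in (T). By (14), there are $\tilde O(X\cdot X^{2/3})$ of the latter. For $c_2$ in a remaining interval $J_y\subset I$, the interlude is a war. By Lemmas 1 and 5, a fresh spell then starts at a time between $A$ and $3T$.

Split each such $J_y$ into $O(T^4)$ pieces on which play is constant up to period $3T+1$. Keep the closed middle halves of the pieces of length at least $T^{-6}$. These are cells, and their total length is at least $|J_y|/3$.

Now divide $I$ into equal blocks of length $\asymp X^{-\theta}$. Only $O(X^{2-2\theta})$ points were discarded, so each block still contains $X^{2-\theta}$ of the intervals $J_y$, up to logarithmic factors. Share the mass of each block equally among these intervals, and spread each share uniformly over the cells kept there. Each $J_y$ receives mass $\tilde O(X^{-2})$.

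An interval of length $\rho$ inside one block now has mass
$$\begin{cases}\tilde O(\rho)&\text{if }\rho\ge X^{-1},\\ \tilde O(X^{4\theta}\rho^{2/3})&\text{if }X^{-3}\le\rho<X^{-1},\\ \tilde O(X^{1+4\theta}\rho)&\text{if }\rho<X^{-3}.\end{cases}$$
The first bound follows from (13). The other two hold because no remaining point is crowded. In every case, the mass is at most $X^{-\theta/4}\rho^d$.

**Step 5: Conclusion.** Start with the uniform probability measure on a cell from Step 3, and refine all cells repeatedly. A refinement preserves the mass of each block. It therefore changes the mass of an interval $J$ only in the two blocks that contain its endpoints. The increase is at most $2X_{\min}^{-\theta/4}|J|^d$, where $X_{\min}$ is the least $X$ in that generation.

Ages grow at least exponentially from one generation to the next, so these increases are summable. A weak limit $\nu$ thus satisfies $\nu(J)\le C|J|^d$. Every point of its support lies in cells of unbounded age and so has infinitely many spells. By Proposition 1, the support lies in the section of $\mathcal R$.

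Hence $\dim_{\mathrm H}(\mathcal R\cap K)\ge5/3-5\theta$. Letting $\theta\to0$ and using Proposition 2 gives dimension exactly $5/3$.

Finally, the tie lines have dimension 1, so the points of $\mathcal R$ off these lines are dense. For every $N$, each such point has a neighborhood in which $c_1\ne c_2$ and play contains at least $N$ spells. The union of these neighborhoods is open and dense. The intersection of these unions over $N$ is a dense $G_\delta$ set, and by Proposition 1 it lies in $\mathcal R$. ∎
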